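\documentclass[aps,prl,twocolumn,nofootinbib,amsmath,amssymb,letterpaper]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\expec}[1]{\langle #1\rangle}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A resolution floor for competing scaling theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many scaling theories predict how the number of elementary units in a system, such as social interactions or capillaries, grows with its size, and leave the yield of each unit unspecified. Resolution limits for the fitted exponent vanish as data accumulate, which suggests that any two such theories can eventually be separated. Here we show that this fails when the deviations from the scaling law are constrained only through their mean-square displacement. For steadily growing systems of independent units with an unknown distribution of positive yields, we find the exact threshold for the gap between two predicted exponents. Below it no test beats guessing in the worst case, whatever the number of systems and the record length, while above it one long record suffices. For slow growth at rate $g$ and random-walk deviations of step variance $\sigma_\eta^2\ll g$, the threshold is $3\sigma_\eta^2/(\pi^2g)$ to leading order. The result rests on a new extremal property of stable laws. We also determine the limit for finite panels up to constants, and give a sharp, distribution-free bound on the superlinearity that heavy tails can create in a wide cross section.
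\end{abstract}

\maketitle

Theories of the power law $Y=CN^{\beta}$ between the output and the size of an organism or a city~\cite{Kleiber,Bettencourt2007} often work by counting. The vascular theory of metabolism counts the terminal units of a supply network~\cite{West}, interaction theories of cities count social contacts~\cite{Bettencourt2013,Ribeiro}, and the null theory of constant returns counts people. Each derives an exponent $\theta$ for the number of units and assumes that what a unit yields does not depend on the size of the system. Theories are then compared by matching $\theta$ to the slope $\beta$ of a logarithmic plot. Kirkley~\cite{Kirkley} recently determined how precisely a panel can measure this slope. His resolution limit, $z/\sqrt{\mathcal{S}}$ at $z$ standard errors, involves an information $\mathcal{S}$ set by the growth of the systems and the Hurst exponent of their deviations. Since $\mathcal{S}$ diverges with the number of systems, it implies that every dispute over $\beta$ can be settled with enough data.

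A dispute over theories, however, concerns $\theta$, which need not equal $\beta$. Logarithmic fits are sensitive to the form of the fluctuations~\cite{Leitao,SantosSilva}, and a sum of $n$ heavy-tailed terms can typically grow faster than $n$~\cite{Feller}. G\'omez-Li\'evano, Vysotsky, and Lobo~\cite{GomezLievano} showed that this produces artificial increasing returns in cities, and approximated the spurious exponent for lognormal productivities. Such calculations start from a chosen distribution of yields, which aggregate data do not reveal. To our knowledge, it has not been determined how large $\beta-\theta$ can be over all distributions, given the fluctuations that are actually observed. Without such a bound, a precise value of $\beta$ does not tell us which theories are excluded.

Here we solve this problem for steadily growing systems of independent units. We show that an inflated exponent forces the deviations to fluctuate by at least an explicit amount at every time lag, and that stable yields attain all of these bounds at once. This gives an exact \emph{resolution floor} for theories, which depends only on the exponent, the growth rate, and the mean-square displacement of the deviations. Neither more systems nor longer records lower it. We then combine the floor with the sampling limit of Ref.~\cite{Kirkley} for finite panels and derive the corresponding bounds for cross sections. At the published calibration for US metropolitan income, the floor is comparable to the sampling limit reached after five decades of observation.

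\textit{Model.---}Independent systems $i=1,\dots,m$ evolve over $0\le t\le T$ and are observed at integer times. We write $x_{it}=\ln N_{it}$ and $y_{it}=\ln Y_{it}$, and unless stated otherwise we take steady growth, $x_{it}=x_{i0}+gt$ with $g>0$. Under a \emph{theory with exponent $\theta>0$}, system $i$ contains a set $A_{it}$ of $n_{it}=\lceil\kappa_iN_{it}^{\theta}\rceil$ units, where $\kappa_iN_{i0}^\theta\ge1$, and produces
\begin{align}\label{eq:model}
 Y_{it}=e^{\zeta_{it}}\sum_{j\in A_{it}}Z_{ijt}.
\end{align}
Different units $j$ are independent, and every yield $Z_{ijt}>0$ has the same unknown distribution $F_i$, with $\expec{\ln^2Z}<\infty$. The yield of a unit may depend on its own past in any way, and units may enter and leave on any fixed schedule. The system-wide shocks $\zeta_{it}$ are independent of the yields and have zero mean and finite variance, but are otherwise arbitrary. All of these ingredients may differ between systems, so the prefactors are free. The model excludes the selection of units by their yields, as in the sorting of productive workers into large cities~\cite{Keuschnigg}.

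An analyst describes the same data by the scaling law
\begin{align}\label{eq:law}
 y_{it}=c_i+\beta x_{it}+\xi_{it},
\end{align}
where the deviations $\xi_{it}$ include any systematic curvature. We call a model \emph{admissible} if, for some $\beta$,
\begin{align}\label{eq:msd}
 \expec{(\xi_{i,t+\ell}-\xi_{it})^2}\le D(\ell)
\end{align}
for all systems, integer lags $1\le\ell\le T$, and real starting times $0\le t\le T-\ell$. The bound $D(\ell)>0$ is given and satisfies $D(\ell)=o(\ell^2)$, the main example being $D(\ell)=\sigma_\eta^2\ell^{2H_\xi}$ with Hurst exponent $H_\xi<1$. Like Ref.~\cite{Kirkley}, we evaluate resolution for the least favorable deviations with the stated second moments. Let $R_{m,T}(\theta,\theta')$ be the smallest sum of the two error probabilities that a test between theories $\theta$ and $\theta'$ can guarantee over all admissible models. A blind guess gives the value $1$.

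\textit{The resolution floor.---}Heavy tails inflate the exponent because a growing system keeps acquiring units that are large enough to change its total output. The same arrivals make the output fluctuate, so we ask how small the fluctuations can be for a given inflation factor $\gamma=\beta/\theta$. For $\gamma\ge1$ and $d>0$, the answer involves
\begin{align}\label{eq:Omega}
 \Omega_\gamma(d)=2\gamma\int_0^1\ln\!\left[\frac{1-s^\gamma}{(1-s)^\gamma}\right]\frac{ds}{s+(e^{d}-1)^{-1}},
\end{align}
which vanishes at $\gamma=1$ and increases in both arguments.

\begin{theorem}\label{thm:fluct}
Let a system obeying Eq.~\eqref{eq:model} grow steadily for all $t\ge0$, with $\expec{y_t}/x_t\to\beta<\infty$. Then $\gamma=\beta/\theta\ge1$, and at every lag $\ell>0$
\begin{align}\label{eq:fluct}
 \liminf_{T\to\infty}\frac1T\int_0^T\expec{(\xi_{t+\ell}-\xi_t)^2}\,dt\;\ge\;\Omega_\gamma(\theta g\ell).
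\end{align}
Equality holds at all lags when $\zeta=0$, no unit leaves, and each unit keeps a fixed yield drawn from the one-sided stable law $\expec{e^{-\lambda Z}}=e^{-\lambda^{1/\gamma}}$.
\end{theorem}

No regularity of the tail of $F$ is assumed, so the sums need not have a limit law and the local slope may oscillate forever. The proof first shows by rearrangement that yields frozen in time fluctuate least (SM Sec.~\ref{app:two}). It then writes the squared logarithmic growth as a positive mixture of logarithms of reweighted sums. Averaged over system size, each of these becomes a convex function of the increments of $\ln(-\ln\expec{e^{-\lambda Z}})$ in $\ln\lambda$. The average is therefore smallest when these increments are constant, which is the stable case (SM Sec.~\ref{app:extremal}).

Inverting Eq.~\eqref{eq:fluct} defines the resolution floor
\begin{align}\label{eq:floor}
 \delta\theta_\infty&=\theta(\gamma_*-1),\\
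 \gamma_*&=\max\{\gamma\ge1:\Omega_\gamma(\theta g\ell)\le D(\ell),\ \ell=1,2,\dots\},\nonumber
\end{align}
at which detectability changes abruptly.

\begin{theorem}\label{thm:floor}
Fix $\theta'>\theta>0$, the growth rate $g$, and the bound $D$.
(a) If $\theta'-\theta<\delta\theta_\infty$, then $R_{m,T}(\theta,\theta')=1$ for every $m$ and $T$.
(b) If $\theta'-\theta>\delta\theta_\infty$, then $R_{m,T}(\theta,\theta')\to0$ as $T\to\infty$, even for $m=1$.
\end{theorem}

Below the floor, theory $\theta$ with stable yields imitates theory $\theta'$ with equal yields and system-wide shocks (SM Sec.~\ref{app:floor}). Stable laws cause a similar ambiguity in survival analysis~\cite{Hougaard,Ridder}. The harder statement is (b), which says that no other choice of yields, turnover, or shocks extends the ambiguity further.

The floor is a worst-case limit, and it matters which extra information can remove it. Knowing that the yields have finite moments does not, since the imitation survives truncation at a high enough level. A quantitative bound on the upper tail of the deviations can. If $\expec{e^{\nu(\xi_{t+1}-\xi_t)}}$ is at most a fixed constant for some $\nu\in(0,1]$, then (b) also holds whenever $\theta'>\theta/\nu$. Thus the floor disappears in the limit of long records if the deviations are known to be Gaussian. Gaussian deviations, which are the least favorable case for measuring $\beta$~\cite{Kirkley}, are not the least favorable case for testing a theory.

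\textit{Dynamical regimes.---}For $D(\ell)=\sigma_\eta^2\ell^{2H_\xi}$ with $H_\xi\ge1/2$, only the shortest lag matters in Eq.~\eqref{eq:floor}. In the limit $g\to0$ at fixed $\sigma_\eta^2/g$, the critical exponent $\theta'=\theta+\delta\theta_\infty$ solves
\begin{align}\label{eq:digamma}
 2\theta'\left[\psi(1)-\psi(\theta/\theta')\right]=\sigma_\eta^2/g,
\end{align}
with $\psi$ the digamma function. When $\sigma_\eta^2/g\ll\theta$ this gives
\begin{align}\label{eq:rw}
 \delta\theta_\infty\simeq\frac{3}{\pi^2}\,\frac{\sigma_\eta^2}{g}.
\end{align}
For $H_\xi<1/2$ the relevant lag is instead of order $1/(\theta g)$, the time in which the number of units grows by a factor $e$. Then $\delta\theta_\infty/\theta$ is of order $\sigma_\eta^2(\theta g)^{-2H_\xi}$, provided that this quantity and $\theta g$ are at most one. Finally, the constant bound $D=2\sigma_\xi^2$, which covers stationary deviations of variance $\sigma_\xi^2$ with nonnegative correlations, gives exactly
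\begin{align}\label{eq:stat}
 \gamma_*=\sqrt{1+6\sigma_\xi^2/\pi^2}.
\end{align}
Table~\ref{tab:critical} lists the fluctuation levels above which three pairs of theories fall below the floor.

\begin{table}[t]
\caption{\label{tab:critical}\textbf{Critical fluctuation levels.} Above these values no test can guarantee to beat guessing. The two columns follow from Eqs.~\eqref{eq:stat} and \eqref{eq:digamma}.}
\begin{ruledtabular}
\begin{tabular}{lccc}
Question & $(\theta,\theta')$ & $\sigma_\xi$ & $\sigma_\eta^2/g$\\
\colrule
increasing returns & $(1,\,1.15)$ & 0.73 & 0.55\\
two urban theories & $(1.10,\,1.15)$ & 0.39 & 0.17\\
two metabolic theories & $(2/3,\,3/4)$ & 0.66 & 0.30\\
\end{tabular}
\end{ruledtabular}
\end{table}

\textit{Finite panels.---}Real records cover a modest range of sizes, so we also need a bound that does not average over scales. For any two observations of one system with $n\le n'$ units,
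\begin{align}\label{eq:pair}
 0\le\expec{y'-y}-\ln\frac{n'}{n}\le\frac{n'}{2n}\,\Var(y'-y).
\end{align}
The constant $1/2$ cannot be lowered. This inequality does not require steady growth, and it extends to dependent units with a sampling symmetry, such as the pairs of individuals in an exchangeable network (SM Sec.~\ref{app:two}).

Now take $D(\ell)=\sigma_\eta^2\ell^{2H_\xi}$ with $0\le H_\xi<1$ and $\theta g\le1$. Let $\ell_*=1$ for $H_\xi\ge1/2$ and $\ell_*=\min\{T,\lfloor1/(\theta g)\rfloor\}$ otherwise, and put
\begin{align}\label{eq:SDelta}
 \mathcal{S}=\frac{mg^2T^{2(1-H_\xi)}}{\sigma_\eta^2},\qquad
 \Delta=\frac{\sigma_\eta^2}{g}\,\ell_*^{2H_\xi-1}.
\end{align}
The first quantity is the information of Ref.~\cite{Kirkley} for steady growth.

\begin{theorem}\label{thm:finite}
Suppose that $\Delta\le\theta$, and restrict both theories to systems whose unrounded unit counts are at least $20\max\{1,\sigma_\eta^{-2}\}$. For all $m$, $T$, $z>0$, and $\delta=\theta'-\theta>0$,
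\begin{align*}
 R_{m,T}&\ge1/2 &&\text{if }\ \delta\le\max\{1/(2\sqrt{\mathcal{S}}),\,\Delta/15\},\\
 R_{m,T}&\le2/z^2 &&\text{if }\ \delta\ge2z/\sqrt{\mathcal{S}}+3\Delta.
\end{align*}
\end{theorem}

The resolution limit for theories is therefore $\mathcal{S}^{-1/2}+\Delta$ up to absolute constants, and the average slope between the first and last observations attains it (SM Sec.~\ref{app:finite}). For random-walk deviations the two terms are equal at $mT=\sigma_\eta^{-2}$, whatever the growth rate. Observations beyond this number improve the guaranteed resolution by at most a constant factor.

\textit{Cross sections.---}A snapshot says nothing about the exponent when the prefactors are free~\cite{Kirkley}. The argument for artificial increasing returns~\cite{GomezLievano} concerns the opposite case, in which all systems draw their units from one population. Our results bound this effect for every yield distribution.

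\begin{theorem}\label{thm:cross}
Let all systems in Eq.~\eqref{eq:model} share the same $F$ and $\kappa$.
(a) If $\expec{(y-c-\beta x)^2}\le\sigma_\xi^2$ at all sufficiently large log sizes $x$, then
\begin{align}\label{eq:cross}
 \theta\le\beta\le\theta\sqrt{1+6\sigma_\xi^2/\pi^2},
\end{align}
and neither bound can be improved.
(b) For two systems with $n\le n'$ units whose log outputs have variance at most $\sigma_\xi^2$,
\begin{align}\label{eq:tanh}
 0\le\tanh\frac{\expec{y'-y}}{2}-\frac{n'-n}{n'+n}\le\frac{\sigma_\xi^2}{3\sqrt3}.
\end{align}
\end{theorem}

\textit{Cities.---}To illustrate the magnitudes we use the estimates for US metropolitan income in Ref.~\cite{Kirkley}, treating them as exact and analyzing no new data. We idealize that panel as steady growth with $g=0.010$ (the growth-rate dispersion that plays the role of $g$ there) and random-walk deviations with $\sigma_\eta^2=5.1\times10^{-4}$. Equation~\eqref{eq:rw} gives a floor of $0.015$, close to the sampling limit of $0.020$ reported for all $51$ years. For a record of any length, Eq.~\eqref{eq:pair} bounds the inflation of the exponent by $0.026$. Theories that are $0.05$ apart can therefore be separated with enough income data. They would fall below the floor for an indicator with yearly steps above about $4\%$, or for the same income fluctuations at growth below about $0.3\%$ per year. At the income floor the extremal yields have tail exponent $1/\gamma_*\approx0.985$, close to the Zipf value that approximately describes firm sizes~\cite{Axtell,Gabaix}.

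The cross section of the same cities has $\beta=1.071$ and $\sigma_\xi=0.15$. With this scatter, Eq.~\eqref{eq:cross} shows that independent individuals ($\theta=1$) cannot sustain an exponent above $1.007$ over an unbounded range of sizes. The limited actual range changes little, since Eq.~\eqref{eq:tanh} applied to two cities whose log sizes differ by $1.5$ gives $\theta\ge1.06$. Within the model, sampling from a common heavy-tailed distribution of any shape thus accounts for at most about $0.01$ of the observed excess of $0.07$. The bound does not decide whether the remainder comes from interactions or from sorting.

\textit{Universality.---}The floor also applies to the question of whether one mechanism governs a whole corpus. The construction behind Theorem~\ref{thm:floor}(a) acts on each system separately. If $\theta'-\theta<\delta\theta_\infty$, a corpus in which all systems follow $\theta'$ can therefore be imitated by one in which half follow $\theta$. A spread of theoretical exponents below $\delta\theta_\infty/2$ is thus undetectable in the worst case, although the limit for a spread of fitted exponents falls as $m^{-1/4}$~\cite{Kirkley}.

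\textit{Conclusion.---}The deviations from a scaling law limit both the precision of the fitted exponent and its agreement with the exponent of the underlying mechanism. For steadily growing sums of independent units we have found the second limit exactly, in terms of the mean-square displacement that scaling studies already measure. Open problems include the sharp constant for dependent units, the exact floor at intermediate record lengths, and an extension to systems that select their units by yield.

\clearpage
\onecolumngrid
\appendix
\setcounter{secnumdepth}{3}

\begin{center}
\textbf{\large Supplemental Material for:\\ \vspace{0.25cm} A resolution floor for competing scaling theories}
\end{center}

\section{Sums of yields at two sizes}\label{app:two}

We drop the system index, and take moments to be measurable in $t$ wherever they are averaged over time. Let $Z_1,Z_2,\dots$ be independent with distribution $F$, and write $P_n=Z_1+\dots+Z_n$. Since $Z_1\le P_n\le n\max_{j\le n}Z_j$, every $\ln P_n$ has a finite second moment.

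\subsection{Frozen yields fluctuate least}

We use the rearrangement inequality~\cite{HLP} in the following form. Let $Z$ and $Z'$ have the same distribution. If $\phi_1,\phi_2$ are increasing and square integrable, then $\expec{\phi_1(Z)\phi_2(Z')}\le\expec{\phi_1(Z)\phi_2(Z)}$. If they are nonnegative, with one increasing and the other decreasing, the inequality is reversed.

\begin{lemma}\label{lem:frozen}
Let $y$ and $y'$ be the log outputs of one system at two times with $n\le n'$ units, and put $X=\ln(P_{n'}/P_n)$. Then
\begin{align}
 \expec{y'-y}=\expec{X},\qquad \Var(y'-y)\ge\Var(X),\qquad \expec{e^{\nu(y'-y)}}\ge\expec{e^{\nu X}}\quad(\nu>0).
\end{align}
\end{lemma}

\begin{proof}
Let $S$ and $S'$ be the two sums in Eq.~\eqref{eq:model}. They have the laws of $P_n$ and $P_{n'}$, which gives the first claim. The increment $\zeta'-\zeta$ is independent of $(S,S')$ and has zero mean, so removing it cannot increase the variance or the exponential moment.

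For each unit present at both times, pair its two yields. Pair the yield of each remaining unit of $S$ with that of a distinct unit that appears only in $S'$. We obtain $n$ independent pairs $(Z_j,Z_j')$, each with both marginals equal to $F$, together with $n'-n$ further independent terms of $S'$.

Now replace the pairs by $(Z_j,Z_j)$, one at a time. This preserves the laws of $S$ and $S'$. Conditionally on all other terms, $S=a+Z_j$ and $S'=a'+Z_j'$ with constants $a,a'\ge0$. By rearrangement, the replacement cannot decrease $\expec{\ln S\ln S'}$ and cannot increase $\expec{S^{-\nu}S'^{\,\nu}}$. After $n$ replacements $(S,S')$ has the law of $(P_n,P_{n'})$.
\end{proof}

\subsection{A bound on the excess growth}

\begin{lemma}\label{lem:pair}
If $X\ge0$ has finite variance and $\expec{e^{-X}}=e^{-d}$, then $0\le\expec{X}-d\le\tfrac12e^{d}\,\Var(X)$.
\end{lemma}

\begin{proof}
Let $C(s)=\ln\expec{e^{-sX}}$ for $0\le s\le1$. Its second derivative is the variance of $X$ under the law tilted by $e^{-sX}$. Since $e^{-X}\le e^{-sX}\le1$,
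\begin{align}
 0\le C''(s)\le\frac{\expec{(X-\expec{X})^2e^{-sX}}}{\expec{e^{-sX}}}\le e^{d}\,\Var(X).
\end{align}
The claim follows from $\expec{X}-d=C(1)-C(0)-C'(0)=\int_0^1(1-s)C''(s)\,ds$.
\end{proof}

By symmetry each term has expected share $1/n'$ of $P_{n'}$, so $X=\ln(P_{n'}/P_n)$ satisfies $\expec{e^{-X}}=n/n'$. (This classical identity has the form of the Jarzynski equality~\cite{Jarzynski}, with $X-d$ in place of the dissipated work.) Lemmas~\ref{lem:frozen} and~\ref{lem:pair} with $d=\ln(n'/n)$ now give Eq.~\eqref{eq:pair}.

To see that the constant is sharp, take gamma yields for which $P_n$ has shape parameter $a$. Then $e^{-X}$ has a beta distribution, and as $a\to\infty$
\begin{align}
 \expec{X}=\psi(ae^d)-\psi(a)=d+\frac{1-e^{-d}}{2a}+O(a^{-2}),\qquad
 \Var(X)=\psi'(a)-\psi'(ae^d)=\frac{1-e^{-d}}{a}+O(a^{-2}).
\end{align}
Thus $(\expec{X}-d)/\Var(X)\to1/2$, which matches Eq.~\eqref{eq:pair} as $d\to0$.

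\subsection{Dependent units}

Equation~\eqref{eq:pair} remains true if the independence of units is replaced by the following sampling symmetry. There are positive variables $\tilde Z_1,\dots,\tilde Z_{n'}$ whose sum $\tilde S$ has the law of $S'$, and a nonempty random set $A$, such that $S=\sum_{j\in A}\tilde Z_j$. Each index belongs to $A$ with probability $n/n'$ conditionally on $\mathcal{G}=\sigma(\tilde Z_1,\dots,\tilde Z_{n'},S')$, and $\ln S$ and $\ln S'$ have finite variance. For example, the units may be all pairs of individuals in a stationary exchangeable network, with the smaller system formed by a uniformly random subset of the individuals.

Under this condition $\tilde X=\ln(\tilde S/S)$ is nonnegative and $\expec{e^{-\tilde X}\mid\mathcal{G}}=n/n'$. It differs from $\ln(S'/S)$ by a $\mathcal{G}$-measurable variable of mean zero. The two therefore have the same mean, and $\expec{\Var(\tilde X\mid\mathcal{G})}\le\Var[\ln(S'/S)]\le\Var(y'-y)$. Applying Lemma~\ref{lem:pair} conditionally on $\mathcal{G}$ and averaging gives Eq.~\eqref{eq:pair}.

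\section{The extremal property of stable yields}\label{app:extremal}

\subsection{The stable case}

For every $\rho\ge0$,
\begin{align}\label{eq:logsq}
 \ln^2(1+\rho)=2\int_0^1\frac{\ln(1+w\rho)-w\ln(1+\rho)}{w(1-w)}\,dw.
\end{align}
Indeed, both sides vanish at $\rho=0$, and the derivative of the right side is $2\int_0^1\rho\,dw/[(1+w\rho)(1+\rho)]=2\ln(1+\rho)/(1+\rho)$. The integrand is nonnegative because the logarithm is concave.

Let $Q$ be the stable subordinator with $\expec{e^{-\lambda Q(s)}}=\exp(-s\lambda^{1/\gamma})$, which reduces to $Q(s)=s$ at $\gamma=1$. It has independent stationary increments, and $Q(a\,\cdot)$ has the law of $a^\gamma Q(\cdot)$. For $\gamma>1$ the variable $Q(s)$ has a density, and~\cite{Zolotarev}
\begin{align}\label{eq:stablemoments}
 \expec{\ln Q(s)}=\gamma\ln s+c_\gamma,\qquad \Var[\ln Q(s)]=\frac{\pi^2}{6}(\gamma^2-1),
\end{align}
with $c_\gamma$ a constant. The ratio $Q(1)/Q(e^d)$ follows Lamperti's generalized arcsine law~\cite{Lamperti}, and $\Omega_\gamma(d)$ is its logarithmic variance.

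\begin{lemma}\label{lem:stable}
Let $r=e^d-1$ and $X=\ln[Q(e^d)/Q(1)]$. Then $\expec{X}=\gamma d$ and
\begin{align}\label{eq:second}
 \expec{X^2}=2\gamma\int_0^1\frac{\ln(1+rw^{1/\gamma})-wd}{w(1-w)}\,dw=\gamma^2d^2+\Omega_\gamma(d).
\end{align}
\end{lemma}

\begin{proof}
Put $\rho=e^X-1$. Comparing Laplace transforms shows that $Q(1)+w[Q(e^d)-Q(1)]$ has the law of $Q(1+rw^{1/\gamma})$. Hence $\expec{\ln(1+w\rho)}=\gamma\ln(1+rw^{1/\gamma})$. Setting $w=1$ gives the mean, and Eq.~\eqref{eq:logsq} gives the first equality in Eq.~\eqref{eq:second}.

We integrate by parts against $\ln[w/(1-w)]$, whose integral over $(0,1)$ is zero. The boundary terms vanish, and substituting $w=s^\gamma$ gives
\begin{align}
 \expec{X^2}=2\gamma\int_0^1\ln(s^{-\gamma}-1)\,\frac{r\,ds}{1+rs}.
\end{align}
At $\gamma=1$ this reads $d^2=2\int_0^1\ln(s^{-1}-1)\,r\,ds/(1+rs)$. Subtracting $\gamma^2$ times this identity leaves Eq.~\eqref{eq:Omega}.
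\end{proof}

\subsection{Properties of $\Omega_\gamma$}

Write $k(s)=\ln[(1-s^\gamma)/(1-s)^\gamma]$ and $q=1-e^{-d}$, so that
\begin{align}
 \Omega_\gamma(d)=2\gamma q\int_0^1\frac{k(s)\,ds}{1-q+qs}.
\end{align}
For $0<s<1$ the function $k$ vanishes at $\gamma=1$ and increases strictly with $\gamma$. So $\Omega_\gamma(d)$ is continuous, strictly increasing in $\gamma$, and nondecreasing in $d$. Expanding the logarithms in series gives $\int_0^1k\,ds=\psi(1)-\psi(1/\gamma)$ and $\int_0^1(k/s)\,ds=(\pi^2/6)(\gamma-1/\gamma)$. Since $s\le1-q+qs\le1$, dominated convergence gives
\begin{align}\label{eq:limits}
 \lim_{d\to0}\frac{\Omega_\gamma(d)}{d}=2\gamma[\psi(1)-\psi(1/\gamma)],\qquad
 \Omega_\gamma(\infty)=\frac{\pi^2}{3}(\gamma^2-1).
\end{align}
The same two inequalities, together with the concavity of $\psi$ and $\psi'(1)=\pi^2/6$, give
\begin{align}\label{eq:sandwich}
 \frac{\pi^2}{3}(\gamma-1)(1-e^{-d})\le\Omega_\gamma(d)\le\frac{\pi^2}{3}(\gamma^2-1)(1-e^{-d}).
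\end{align}

Finally, $\Omega_\gamma(d)/d$ is nonincreasing in $d$. The substitution $s=(e^{\tau d}-1)/(e^d-1)$ turns it into $2\gamma\int_0^1k(s)\,d\tau$. At fixed $\tau$ the value of $s$ decreases with $d$, because $a/(1-e^{-a})$ increases with $a$. Moreover $k'(s)=\gamma(1-s^{\gamma-1})/[(1-s)(1-s^\gamma)]\ge0$.

\subsection{Averaging over scales}

We now let $F$ be arbitrary. Define
\begin{align}
 \Phi(\lambda)=-\ln\expec{e^{-\lambda Z}},\qquad f(u)=\ln\Phi(e^u),\qquad W(\tau)=\exp(-e^{\tau}).
\end{align}
Because $0<Z<\infty$, the function $\Phi$ is a smooth, concave, increasing bijection of $(0,\infty)$. Therefore $f$ is an increasing bijection of $\mathbb{R}$ with
\begin{align}\label{eq:lip}
 0<f'(u)\le1.
\end{align}
As in the random energy model~\cite{Derrida}, we compute mean logarithms from Frullani's formula $\ln(a'/a)=\int_{\mathbb{R}}(e^{-ae^u}-e^{-a'e^u})\,du$. For $n\le n'$, $\rho=P_{n'}/P_n-1$, and $0<w\le1$, it gives
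\begin{align}\label{eq:frullani}
 \expec{\ln(1+w\rho)}=\int_{\mathbb{R}}e^{-n\Phi(e^u)}\left[1-e^{-(n'-n)\Phi(we^u)}\right]du.
\end{align}
The right side makes sense for real counts. It decreases with $n$ at fixed $n'-n$, and increases with $n'-n$ at fixed $n$. We denote its value at $n=e^v$ and $n'-n=re^v$ by $K_{r,w}(v)$. For $v\ge0$ we also define
\begin{align}
 \mu(v)=\expec{\ln P_{\lceil e^v\rceil}},\qquad
 M(v)=\expec{\ln Z}+\int_{\mathbb{R}}\left[W(f(u))-W(v+f(u))\right]du.
\end{align}
The function $M$ is increasing, and by Eq.~\eqref{eq:frullani} it equals $\expec{\ln P_n}$ at $v=\ln n$. It is therefore finite, and
\begin{align}\label{eq:interp}
 \mu(v-1)\le M(v)\le\mu(v)\qquad(v\ge1).
\end{align}

The next inequality is the main step. It holds for every $F$ on a finite range of sizes, and its right side depends on $F$ only through the mean growth $U$ across that range.

\begin{lemma}\label{lem:key}
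Let $r>0$, $d=\ln(1+r)$, and $w=e^{-a}$ with $a>0$. For $v_0\ge0$ and $v_1>v_0+d$, put $L=v_1-v_0-d$ and $U=M(v_1)-M(v_0+d)$. Then
\begin{align}\label{eq:key}
 \int_{v_0}^{v_1}K_{r,w}(v)\,dv\;\ge\;U\ln\!\left[1+r\exp\!\left(-\frac{aL+a^2/2}{U}\right)\right].
\end{align}
\end{lemma}

\begin{proof}
Let $\Lambda(u)=\ln[1+re^{f(u-a)-f(u)}]$, which lies in $[0,d]$. The integrand defining $K_{r,w}(v)$ equals $W(v+f)-W(v+f+\Lambda)\ge0$, with $f$ and $\Lambda$ evaluated at $u$. Since $W$ is decreasing, at each fixed $u$ we have
\begin{align}\label{eq:window}
 \int_{v_0}^{v_1}\left[W(v+f)-W(v+f+\Lambda)\right]dv
 =\int_0^{\Lambda}\left[W(v_0+f+\tau)-W(v_1+f+\tau)\right]d\tau
 \ge\Lambda(u)\,\omega(u),
\end{align}
where
\begin{align}
 \omega(u)=W(v_0+d+f(u))-W(v_1+f(u))>0.
\end{align}
We will use twice the fact that a function $h$ decreasing from $1$ to $0$ satisfies $\int_{\mathbb{R}}[h(u)-h(u+b)]\,du=b$ for $b\ge0$. The definition of $M$ and the change of variable $u\mapsto f(u)$ give, respectively,
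\begin{align}
 \int_{\mathbb{R}}\omega\,du=U,\qquad \int_{\mathbb{R}}\omega f'\,du=L.
\end{align}
The first term of $\omega$ is decreasing, so for $b\ge0$
\begin{align}
 \omega(u+b)-\omega(u)\le W(v_1+f(u))-W(v_1+f(u+b)).
\end{align}
The right side is nonnegative and has integral $b$. With Eq.~\eqref{eq:lip} this implies
\begin{align}
 \int_{\mathbb{R}}\omega(u)f'(u-b)\,du=\int_{\mathbb{R}}\omega(u+b)f'(u)\,du\le L+b.
\end{align}
Integrating over $0\le b\le a$, we obtain
\begin{align}
 \int_{\mathbb{R}}\omega(u)\left[f(u)-f(u-a)\right]du\le aL+a^2/2.
\end{align}
The function $\tau\mapsto\ln(1+re^{-\tau})$ is convex and decreasing. Jensen's inequality for the probability density $\omega/U$ thus bounds $\int\Lambda\omega\,du$ from below by the right side of Eq.~\eqref{eq:key}. Integrating Eq.~\eqref{eq:window} over $u$ completes the proof.
\end{proof}

\subsection{The fluctuation bound}

We state the bound for sequences of yield distributions, because Theorem~\ref{thm:floor} requires it to hold uniformly in $F$.

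\begin{proposition}\label{prop:seq}
For $j=1,2,\dots$, let $F_j$ be a yield distribution with mean function $\mu_j$, and let $v_j^0\ge0$ and $L_j\to\infty$. Suppose that for some real $\gamma$
\begin{align}\label{eq:chord}
 \sup_{0\le h\le L_j}\left|\mu_j(v_j^0+h)-\mu_j(v_j^0)-\gamma h\right|=o(L_j).
\end{align}
Fix $d>0$ and put $r=e^d-1$. Under $F_j$ define $X(v)=\ln(P_{\lceil e^{v+d}\rceil}/P_{\lceil e^v\rceil})$ and $\rho(v)=e^{X(v)}-1$. Let $\mathbb{E}_j$ denote expectation followed by the uniform average over $v\in[v_j^0,v_j^0+L_j-d]$. Then $\gamma\ge1$, and
\begin{align}
 \liminf_{j\to\infty}\mathbb{E}_j\ln(1+w\rho)&\ge\gamma\ln(1+rw^{1/\gamma})\qquad(0<w<1),\label{eq:reweight}\\
 \liminf_{j\to\infty}\mathbb{E}_j(X-\gamma d)^2&\ge\Omega_\gamma(d).\label{eq:seq}
\end{align}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:pair} gives $\mu_j(v_j^0+L_j)-\mu_j(v_j^0)\ge L_j-\ln2$, so $\gamma\ge1$. The integral of $\expec{X(v)}=\mu_j(v+d)-\mu_j(v)$ over the averaging interval equals the integral of $\mu_j$ over the last interval of length $d$ in $[v_j^0,v_j^0+L_j]$, minus its integral over the first. By Eq.~\eqref{eq:chord},
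\begin{align}\label{eq:meanX}
 \mathbb{E}_jX\to\gamma d.
\end{align}

To deal with rounding, fix $0<r'<r$ and choose $\epsilon>0$ with $r'e^\epsilon<r$. There is an $h_0\ge1$, independent of $j$, such that for all $v\ge h_0$
\begin{align}
 \lceil e^v\rceil\le e^{v+\epsilon},\qquad \lceil e^{v+d}\rceil-\lceil e^v\rceil\ge r'e^{v+\epsilon}.
\end{align}
For these $v$, the monotonicity of Eq.~\eqref{eq:frullani} gives $\expec{\ln(1+w\rho(v))}\ge K_{r',w}(v+\epsilon)$. For smaller $v$ the left side is still nonnegative.

Apply Lemma~\ref{lem:key} with $r'$ in place of $r$, $v_0=v_j^0+h_0+\epsilon$, and $v_1=v_j^0+L_j-d$. Then $L/L_j\to1$, and Eqs.~\eqref{eq:interp} and \eqref{eq:chord} give $U/L_j\to\gamma$. Dividing by $L_j$, we find that the left side of Eq.~\eqref{eq:reweight} is at least $\gamma\ln(1+r'w^{1/\gamma})$. Letting $r'\uparrow r$ proves Eq.~\eqref{eq:reweight}.

The integrand of Eq.~\eqref{eq:logsq} is nonnegative, so we may take $\mathbb{E}_j$ inside the integral and use Fatou's lemma. Equations~\eqref{eq:reweight}, \eqref{eq:meanX}, and \eqref{eq:second} then give
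\begin{align}
 \liminf_{j\to\infty}\mathbb{E}_jX^2\ge2\gamma\int_0^1\frac{\ln(1+rw^{1/\gamma})-wd}{w(1-w)}\,dw=\gamma^2d^2+\Omega_\gamma(d).
\end{align}
Together with Eq.~\eqref{eq:meanX}, this is Eq.~\eqref{eq:seq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluct}]
Put $v^0=\ln\kappa+\theta x_0$, so that $n_t=\lceil e^{v^0+\theta gt}\rceil$ and $\expec{y_t}=\mu(v^0+\theta gt)$. The hypothesis says that $\mu(v)/v\to\gamma$. Since $\mu$ is locally bounded, Eq.~\eqref{eq:chord} holds with $F_j=F$, $v_j^0=v^0$, and any $L_j\to\infty$. With $d=\theta g\ell$, Lemma~\ref{lem:frozen} gives
\begin{align}\label{eq:transfer}
 \expec{(\xi_{t+\ell}-\xi_t)^2}\ge\expec{[X(v^0+\theta gt)-\beta g\ell]^2}.
\end{align}
As $\beta g\ell=\gamma d$, Proposition~\ref{prop:seq} proves $\gamma\ge1$ and Eq.~\eqref{eq:fluct}.

For frozen stable yields the output has the law of $Q(n_t)$. By Lemma~\ref{lem:stable} its mean-square displacement is $\Omega_\gamma(d_t)+\gamma^2(d_t-d)^2$, where $d_t=\ln(n_{t+\ell}/n_t)\to d$. This gives equality.
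\end{proof}

\section{Derivation of the resolution floor}\label{app:floor}

\subsection{Indistinguishable theories}

\begin{lemma}\label{lem:twin}
Let $\gamma=\theta'/\theta>1$. If $\Omega_\gamma(\theta g\ell)<D(\ell)$ for $\ell=1,\dots,T$, then $R_{m,T}(\theta,\theta')=1$ for every $m$. This remains true under any prescribed lower bound on the unit counts.
\end{lemma}

\begin{proof}
We describe one system, and take independent versions for the others. Under theory $\theta$, let $\zeta=0$, let no unit leave, and freeze the yields, with $\expec{e^{-\lambda Z}}=\exp(-\lambda^{1/\gamma}/\kappa)$. Under theory $\theta'$, let every yield equal $e^{c_\gamma}/\kappa$ and take the shocks to be
\begin{align}\label{eq:xistar}
 \xi^*_t=\ln Q(N_t^\theta)-\theta'x_t-c_\gamma.
\end{align}
This process is stationary by self-similarity and has zero mean by Eq.~\eqref{eq:stablemoments}. In law, the outputs of the two models are
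\begin{align}\label{eq:twins}
 Y_t=Q\!\left(\frac{\lceil\kappa N_t^\theta\rceil}{\kappa}\right)
 \qquad\text{and}\qquad
 Y_t=\frac{\lceil\kappa N_t^{\theta'}\rceil}{\kappa N_t^{\theta'}}\,Q(N_t^\theta).
\end{align}

Take $\beta=\theta'$ in both models and let $\kappa\to\infty$. By Lemma~\ref{lem:stable}, both mean-square displacements converge to $\Omega_\gamma(\theta g\ell)$, uniformly over $0\le t\le T-\ell$. Both models are therefore admissible for large $\kappa$.

In each model the observed vector $(Y_0,\dots,Y_T)$ is a linear image of $T+1$ independent copies of $Q(1)$, and the two matrices converge to the same invertible matrix. Invertible linear maps act continuously on densities in $L^1$, so the total variation distance between the two laws tends to zero. The same holds for $m$ independent systems. The two error probabilities of any test sum to at least one minus this distance.
\end{proof}

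If $\theta'-\theta<\delta\theta_\infty$, then $\gamma<\gamma_*$, and strict monotonicity gives $\Omega_\gamma(\theta g\ell)<D(\ell)$ at all lags. This proves Theorem~\ref{thm:floor}(a). Exchanging the two models in only half of the systems proves the statement about universality. Bounded yields are also enough. At fixed $\kappa$ only finitely many units are involved, so as $B\to\infty$ the log outputs built from $\min\{Z,B\}$ converge to the original ones in total variation and in mean square.

\subsection{Prescribing the covariance exactly}

For random-walk deviations, a floor of the same order remains if the covariance is known exactly. In the limit $\kappa\to\infty$ both panels in Eq.~\eqref{eq:twins} obey Eq.~\eqref{eq:law} with the zero-mean deviations $\xi^*$. Put $d=\theta g$, and let $\mathsf{C}$ be the covariance matrix of the increments of $\xi^*$. Its diagonal entries equal $\Omega_\gamma(d)$, and its other entries are half the second differences of $\ell\mapsto\Omega_\gamma(\ell d)$. Bounding the operator norm by the absolute row sums gives
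\begin{align}
 \|\mathsf{C}\|\le\Omega_\gamma(d)+d\int_0^\infty|\Omega_\gamma''(\tau)|\,d\tau.
\end{align}
With $p=e^{-\tau}$ we have $\Omega_\gamma'(\tau)=2\gamma\int_0^1k(s)\,p\,[s+p(1-s)]^{-2}ds$. The factor multiplying $k(s)$ is nonnegative, unimodal in $p$, and at most $1/s$, so its total variation is at most $2/s$. Hence $\int_0^\infty|\Omega_\gamma''|\le2\Omega_\gamma(\infty)$, and Eqs.~\eqref{eq:limits} and \eqref{eq:sandwich} give $\|\mathsf{C}\|\le\pi^2(\gamma^2-1)\theta g$.

Whenever this is at most $\sigma_\eta^2$, we can add to both models an independent Gaussian shock with increment covariance $\sigma_\eta^2\mathsf{I}-\mathsf{C}$. The common limiting panel then has uncorrelated steps of variance exactly $\sigma_\eta^2$. For small gaps the condition reads $\theta'-\theta\lesssim\sigma_\eta^2/(2\pi^2g)$.

\subsection{Attainment}

Consider any sequence of admissible models for one system under theory $\theta$, with record lengths $T_j\to\infty$ and slopes $\beta_j$ in Eq.~\eqref{eq:msd}. We claim that the $\beta_j$ are bounded and that all of their limit points lie in $[\theta,\theta\gamma_*]$.

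Equation~\eqref{eq:pair} bounds $\expec{y_1-y_0}$ independently of $j$, because $n_1/n_0\le2e^{\theta g}$ and $\Var(y_1-y_0)\le D(1)$. Since $|\expec{y_1-y_0}-\beta_jg|\le\sqrt{D(1)}$, the $\beta_j$ are bounded. Pass to a subsequence on which $\beta_j\to\gamma\theta$. For integer $\ell\le T_j$,
\begin{align}
 |\expec{y_\ell-y_0}-\beta_jg\ell|\le\max_{\ell'\le T_j}\sqrt{D(\ell')}=o(T_j).
\end{align}
The mean $\expec{y_t}$ is nondecreasing in $t$, so Eq.~\eqref{eq:chord} holds with $L_j=\theta gT_j$. Fix a lag $\ell$ and put $d=\theta g\ell$. Equations~\eqref{eq:msd} and \eqref{eq:transfer} give $\mathbb{E}_j(X-\beta_jg\ell)^2\le D(\ell)$, and $\beta_jg\ell\to\gamma d$. Proposition~\ref{prop:seq} then gives $\gamma\ge1$ and $\Omega_\gamma(\theta g\ell)\le D(\ell)$. Since $\ell$ was arbitrary, $\gamma\le\gamma_*$, which proves the claim.

It follows that, uniformly over admissible models as $T\to\infty$, we have $\beta\le\theta\gamma_*+o(1)$ under theory $\theta$ and $\beta\ge\theta'-o(1)$ under theory $\theta'$. The estimator $\hat\beta=(y_T-y_0)/(gT)$ satisfies
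\begin{align}
 \expec{(\hat\beta-\beta)^2}\le\frac{D(T)}{g^2T^2}\to0.
\end{align}
If $\theta'>\theta\gamma_*$, comparing $\hat\beta$ with the midpoint of these two numbers therefore has worst-case errors tending to zero. This proves Theorem~\ref{thm:floor}(b).

\subsection{Information about the tail}

Suppose in addition that $\expec{e^{\nu(\xi_{t+1}-\xi_t)}}\le B$ for all $t$, with fixed $B<\infty$ and $0<\nu\le1$. Take $\ell=1$ in the preceding argument. Since $\ln(1+a)\le a^\nu/\nu$ for $a\ge0$, Lemma~\ref{lem:frozen} gives
\begin{align}
 \mathbb{E}_j\ln(1+w\rho)\le\frac{w^\nu}{\nu}\,\mathbb{E}_je^{\nu X}\le\frac{w^\nu}{\nu}\,Be^{\nu\beta_jg}.
\end{align}
By Eq.~\eqref{eq:reweight}, $\ln(1+rw^{1/\gamma})=O(w^\nu)$ as $w\to0$, which forces $\gamma\le1/\nu$. The same test then separates the theories whenever $\theta'>\theta/\nu$. Gaussian deviations satisfying Eq.~\eqref{eq:msd} meet the condition with $\nu=1$.

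\subsection{Dynamical regimes}

Let $D(\ell)=\sigma_\eta^2\ell^{2H_\xi}$. Since $\Omega_\gamma(d)/d$ is nonincreasing, $\Omega_\gamma(\theta g\ell)\le\ell\,\Omega_\gamma(\theta g)$. For $H_\xi\ge1/2$ the constraint at $\ell=1$ thus implies all the others, and $\gamma_*$ is the root of $\Omega_\gamma(\theta g)=\sigma_\eta^2$. The first limit in Eq.~\eqref{eq:limits} and monotonicity in $\gamma$ give Eq.~\eqref{eq:digamma}. Expanding with $\psi'(1)=\pi^2/6$ gives Eq.~\eqref{eq:rw}.

For a general bound $D$, Eq.~\eqref{eq:sandwich} gives
\begin{align}
 \sqrt{1+\Xi}\le\gamma_*\le1+\Xi,\qquad \Xi=\frac{3}{\pi^2}\inf_{\ell\ge1}\frac{D(\ell)}{1-e^{-\theta g\ell}}.
\end{align}
For $0\le H_\xi<1/2$ and $\theta g\le1$, the infimum is within absolute constant factors of $\sigma_\eta^2(\theta g)^{-2H_\xi}$. For $D=2\sigma_\xi^2$ the constraints reduce to $\Omega_\gamma(\infty)\le2\sigma_\xi^2$, which gives Eq.~\eqref{eq:stat}.

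\section{Resolution limit for finite panels}\label{app:finite}

\subsection{Impossibility}

First let $\delta\le\Delta/15$. Then $\gamma=1+\delta/\theta\le16/15$, and Eq.~\eqref{eq:sandwich} gives
\begin{align}
 \Omega_\gamma(\theta g\ell)\le7\delta\min\{g\ell,1/\theta\}.
\end{align}
If $H_\xi\ge1/2$ or $\ell\le\ell_*$, then $D(\ell)\ge g\ell\Delta$. In the remaining case we have $\ell_*<\ell\le T$, so $\ell_*=\lfloor1/(\theta g)\rfloor\ge1/(2\theta g)$ and $D(\ell)\ge D(\ell_*)=g\ell_*\Delta\ge\Delta/(2\theta)$. In both cases $\Omega_\gamma(\theta g\ell)<D(\ell)$, and Lemma~\ref{lem:twin} gives $R_{m,T}=1$.

Next let $\delta\le1/(2\sqrt{\mathcal{S}})$. Here we use a Gaussian two-point comparison, as in Ref.~\cite{Kirkley}. Under both theories take constant yields, scaled so that $\expec{y_{i0}}=0$, and shocks
\begin{align}
 \zeta_{it}=\tfrac12\sigma_\eta T^{H_\xi-1}\,t\,G_i+\tfrac14\sigma_\eta O_{it}.
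\end{align}
The $G_i$ are standard normal and the $O_{it}$ are stationary Ornstein--Uhlenbeck processes of unit variance, all independent. The mean-square displacement of $\zeta$ is at most $\tfrac38D(\ell)$, so both models are admissible for large $\kappa$. The observations are Gaussian with a fixed nonsingular covariance, so the effect of rounding on their law vanishes in total variation as $\kappa\to\infty$. Without rounding, changing $\theta$ to $\theta'$ is equivalent to shifting $(G_1,\dots,G_m)$ by a vector of length $2\delta\sqrt{\mathcal{S}}\le1$. The total variation distance is then at most $1/\sqrt{2\pi}<1/2$, which gives $R_{m,T}\ge1/2$.

\subsection{Attainment}

Let $\hat\beta=\sum_i(y_{iT}-y_{i0})/(mgT)$. Under either theory its variance is at most $D(T)/(mg^2T^2)=1/\mathcal{S}$. By the assumption on the counts, rounding changes the logarithm of a ratio of counts by at most $\min\{1,\sigma_\eta^2\}/20$. This is at most $gT\Delta/20$, because $gT\Delta\ge g\ell_*\Delta=D(\ell_*)\ge\sigma_\eta^2$.

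Under theory $\theta'$, the lower bound in Eq.~\eqref{eq:pair} gives $\expec{\hat\beta}\ge\theta'-0.05\Delta$. Under theory $\theta$, divide $[0,T]$ into $\lceil T/\ell_*\rceil\le2T/\ell_*$ blocks of integer length at most $\ell_*$. Across each block the count grows by a factor of at most $e^{1.05}<2.86$, and the variance of the increment is at most $D(\ell_*)$. Summing the upper bound in Eq.~\eqref{eq:pair} over the blocks gives
\begin{align}
 \expec{y_{iT}-y_{i0}}\le\ln\frac{n_{iT}}{n_{i0}}+2.86\,\frac{T}{\ell_*}D(\ell_*)\le gT(\theta+2.91\Delta).
\end{align}
If $\delta\ge2z/\sqrt{\mathcal{S}}+3\Delta$, the two bounds on $\expec{\hat\beta}$ are at least $2z/\sqrt{\mathcal{S}}$ apart. By Chebyshev's inequality, comparing $\hat\beta$ with their midpoint makes each error probability at most $1/z^2$. This completes the proof of Theorem~\ref{thm:finite}.

\section{Bounds for cross sections}\label{app:cross}

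\subsection{An unbounded range of sizes}

Put $\gamma=\beta/\theta$ and $v=\ln\kappa+\theta x$. The hypothesis of Theorem~\ref{thm:cross}(a) involves one size at a time, so we may realize the sums at all sizes as partial sums of a single sequence. Define $V(v)=\ln P_{\lceil e^v\rceil}-c-\beta x$. Removing the independent zero-mean shock cannot increase the mean square, so $\expec{V(v)^2}\le\sigma_\xi^2$ for all large $v$. In particular $\mu(v)-\gamma v$ is bounded. Proposition~\ref{prop:seq} therefore applies from any large starting point, and $\gamma\ge1$.

For any $d>0$ and integer $J\ge2$,
\begin{align}
 \sum_{a,b=1}^{J}\expec{[V(v+ad)-V(v+bd)]^2}\le2J\sum_{a=1}^J\expec{V(v+ad)^2}\le2J^2\sigma_\xi^2.
\end{align}
Average this over an interval of $v$ whose length tends to infinity. By Eq.~\eqref{eq:seq}, each term with $a\ne b$ has lower limit at least $\Omega_\gamma(|a-b|d)\ge\Omega_\gamma(d)$. Thus $J(J-1)\Omega_\gamma(d)\le2J^2\sigma_\xi^2$. Letting $J\to\infty$ and $d\to\infty$ and using Eq.~\eqref{eq:limits} gives Eq.~\eqref{eq:cross}.

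Constant yields attain the lower bound. For stable yields, Eq.~\eqref{eq:stablemoments} shows that the mean-square deviation tends to $(\pi^2/6)(\gamma^2-1)$ at large sizes, so every $\beta$ strictly between the two bounds occurs.

\subsection{Two sizes}

Let $S$ and $S'$ be the independent sums of the two systems and put $X=\ln(S'/S)$. Then $\expec{X}=\expec{y'-y}$ and $\Var(X)\le2\sigma_\xi^2$. The mean of $X$ depends only on the marginal laws, so Lemma~\ref{lem:pair} gives $\expec{X}\ge\ln(n'/n)$. This is the lower bound in Eq.~\eqref{eq:tanh}.

Each of the $n+n'$ yields has the same expected share of $S+S'$, so
\begin{align}
 \expec{\tanh(X/2)}=\left\langle\frac{S'-S}{S'+S}\right\rangle=\frac{n'-n}{n'+n}.
\end{align}
The second derivative of $\tanh(X/2)$ is at most $1/(3\sqrt3)$ in absolute value. Taylor's theorem about $\expec{X}$ therefore gives
\begin{align}
 \tanh\frac{\expec{X}}{2}-\expec{\tanh(X/2)}\le\frac{\Var(X)}{6\sqrt3}\le\frac{\sigma_\xi^2}{3\sqrt3},
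\end{align}
which is the upper bound in Eq.~\eqref{eq:tanh} and completes the proof of Theorem~\ref{thm:cross}.

\end{document}
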